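\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,algorithm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact local mean-variance optimization in Markov decision processes with a nearly linear number of standard solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the steady-state mean-variance criterion in finite Markov decision processes (MDPs). Ma, Ma and Xia optimize it by solving a sequence of standard MDPs indexed by a pseudo mean. Their convergence proof bounds the length of the sequence only by the number $|D|$ of policies, and under ties the final policy need not be a local optimum. We give a deterministic algorithm that finds an exact local optimum, at least as good as any prescribed policy, by solving $O(\log|D|\cdot\log\frac{m}{1-\alpha})$ standard MDPs. Here $m$ is the number of state-action pairs and $\alpha$ is the discount factor. The bound is nearly linear in the number of states and independent of all numerical data except $\alpha$, and the algorithm is strongly polynomial for fixed $\alpha$. A second algorithm reduces the constant in the global error bound implied by the Bellman local-optimality equation from $1$ to any $\gamma>0$. Its number of solves grows as $\gamma^{-1/2}$ and is independent of the rewards and the risk aversion. Both algorithms also apply to unichain average MDPs. Finally, we show that no deterministic method guided only by the solutions of the inner MDPs attains our first bound.
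\end{abstract}

\section{Introduction}

Since \citet{Mar52}, the balance between profit and risk has commonly been expressed as a mean penalized by a variance. In a Markov decision process (MDP), risk can be measured by the fluctuation of the one-step reward along the process. The objective is then $\xi=\eta-\beta\zeta$, where $\eta$ and $\zeta$ are the mean and variance of the reward under the occupation measure, and $\beta>0$ is the risk aversion. Dynamic programming does not apply directly, because the variance is centered at a mean that depends on the whole policy.

\citet{FKL89} formulate this problem as a quadratic program. \citet{Xia16,Xia20} replaces the true mean by a parameter $\lambda$, the pseudo mean, and obtains policy iterations for average MDPs. \citet{Bisi20} and \citet{ZLW21} develop learning algorithms for the same criterion. \citet{MMX22} place these methods in a bilevel framework, which alternates between solving a standard MDP $\mathcal M_\lambda$ and resetting $\lambda$ to the mean of the solution. Their main result, Theorem~3.5, asserts that the value iteration version converges to a local optimum. The proof uses the finiteness of the policy space $D$ and shows that the final policy $d$ satisfies a Bellman local-optimality equation. That equation implies
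\begin{equation}\label{eq:gamma}
\xi_{d'}-\xi_d\le\gamma\beta(\eta_{d'}-\eta_d)^2\qquad\text{for all }d'\in D
\end{equation}
with $\gamma=1$.

Two later results go further. \citet{XM25} find a global optimum in unichain average MDPs with at most $2|D|+1$ inner solves, which is exponential in the number of states. Theorem~5.1 of a recent preprint \citep{QP26} computes an exact local minimizer, no worse than a given point, of a bounded-below quadratic program with at most one negative eigenvalue. It applies to our problem through occupation measures, and its running time is polynomial in the total bit length of the data. Global optimization over that class of programs is NP-hard \citep{PV91}.

This leaves two questions. A risk-neutral MDP with a fixed discount factor can be solved in strongly polynomial time \citep{Ye05}. Can a local mean-variance optimum be found in strongly polynomial time as well? And can the constant $1$ in \eqref{eq:gamma} be lowered without paying for global optimization?

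We answer both questions affirmatively. Let $n$ be the number of states and $m$ the number of state-action pairs, so that $\log|D|\le n\log(m/n)$. Our bounds involve a condition number $\kappa$. It is at most $2/(1-\alpha)$ under discounting, and it is bounded by hitting times in the average case.
\begin{enumerate}
\item An exact local optimum, at least as good as a given policy, is found with $O(\log|D|\log(m\kappa))$ inner solves (Theorem~\ref{thm:local}). For fixed $\alpha$ the algorithm is strongly polynomial. A deterministic method that sees only inner solutions needs $\Omega(m)$ solves on four-state instances where ours needs $O(\log^2m)$ (Theorem~\ref{thm:lower}).
\item For every $\gamma\in(0,1)$, a local optimum satisfying \eqref{eq:gamma} is found at the cost of an extra factor $O(\gamma^{-1/2}m\log(2/\rho_{\min}))$, where $\rho_{\min}$ is the least positive occupation probability (Theorem~\ref{thm:gamma}). Every $\gamma<1$ forces local optimality, while $\gamma=1$ does not.
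\end{enumerate}

The method combines the parametric search of \citet{Meg83} with action elimination in the tradition of \citet{Tar86} and \citet{Ye05}. The closest technique is due to \citet{GST26}. For one fixed reward function, they shift the rewards by the value of a reference policy, ignore very poor actions, and discard an action after an approximate solve. They also show that random reference policies reduce the expected number of rounds to $\widetilde O(n)$. We show that logarithmically many comparisons make such a round valid on a whole interval of pseudo means. Since that interval is chosen adaptively, we replace the random policy by a deterministic family. Our outer rules use the dominance property of \citet[Lemma~4 of the arXiv version]{XM25}, and they keep the side containing the best known point, as in the local search of \citet{LTT89}.

Section~2 sets up the problem. Section~3 develops the framework and the two algorithms. Section~4 gives two examples on the limits of earlier methods, and Section~5 lists what remains open.

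\section{Problem formulation}

Consider an MDP $\mathcal M=\langle S,A,r,p,\mu,\alpha\rangle$ with finite state space $S$, finite action sets $A(x)$, rewards $r$, transition probabilities $p$, initial distribution $\mu$ and discount factor $\alpha\in(0,1]$. Let $Z$ be the set of state-action pairs, $n=|S|$ and $m=|Z|$. Let $D$ be the set of stationary deterministic policies, and assume $|D|\ge2$. The \emph{pairs of} $d\in D$ are the pairs $(x,d(x))$. The letter $\pi$ denotes a stationary randomized policy, and $P_\pi$ is its transition matrix. All norms are maximum norms.

The value $\alpha=1$ stands for the average criterion. In that case we assume that every $d\in D$ is unichain. Every $\pi$ is then unichain too, because a set closed under $\pi$ is closed under any deterministic policy in its support.

Let $\nu_\pi$ be the unique probability row vector with $\nu_\pi=(1-\alpha)\mu+\alpha\nu_\pi P_\pi$. The occupation vector $\rho_\pi(x,a)=\nu_\pi(x)\pi(a\mid x)$ is continuous in $\pi$. Define
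\[
\eta_\pi=\rho_\pi\cdot r,\qquad \zeta_\pi=\rho_\pi\cdot(r-\eta_\pi)^2,\qquad \xi_\pi=\eta_\pi-\beta\zeta_\pi,
\]
where squares of vectors are taken entrywise. For $\lambda\in\mathbb R$, let $\mathcal M_\lambda$ be the standard MDP with reward $f_\lambda=r-\beta(r-\lambda)^2$. Expanding the square gives the identity of \citet[Lemma~3.1]{MMX22},
\begin{equation}\label{eq:pseudo}
\xi_{\lambda,\pi}:=\rho_\pi\cdot f_\lambda=\xi_\pi-\beta(\eta_\pi-\lambda)^2 .
\end{equation}

Let $W\subseteq\mathbb R^Z$ be the linear space of vectors
\begin{equation}\label{eq:W}
w(x,a)=c+h(x)-\alpha\sum_{y\in S}p(y\mid x,a)h(y),\qquad c\in\mathbb R,\ h\in\mathbb R^S .
\end{equation}
A policy $d\in D$ \emph{solves} a reward vector $f\in\mathbb R^Z$ if some $w\in W$ satisfies $f\le w$, with equality on the pairs of $d$. This is the Bellman optimality equation, and such a policy always exists \citep[Chapters~6 and~8]{Put94}. An \emph{inner solve} is a call to a fixed deterministic routine that returns one, possibly after the action sets have been restricted. The Bellman local-optimality equation of \citet{MMX22} says that $d$ solves $\mathcal M_{\eta_d}$.

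\begin{definition}[Local optimality]
A policy $d\in D$ is a \emph{local optimum} if $\xi_\pi\le\xi_d$ for all $\pi$ in a neighborhood of $d$.
\end{definition}

This implies local optimality in the mixed policy space of \citet{MMX22}, where only mixtures of $d$ with one other policy are tested.

\begin{definition}[$\gamma$-optimality]
For $\gamma\ge0$, a policy $d\in D$ is \emph{$\gamma$-optimal} if it satisfies \eqref{eq:gamma}.
\end{definition}

The $0$-optimal policies are the global optima. If $R=\max r-\min r$, then a $\gamma$-optimal policy is within $\gamma\beta R^2$ of the global optimum. Its loss against a competitor also vanishes quadratically as the two means approach each other.

\section{Algorithm framework and exact mean-variance optimization}

We first study how Bellman gaps depend on the reward. We then give a search that shrinks an interval of pseudo means until one policy solves every inner problem on it. The search allows any rule for choosing which part of the interval to keep. Two such rules give the two main theorems.

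\subsection{Performance difference formula and Bellman gaps}

We begin with a fact about $W$:
\begin{equation}\label{eq:rigid}
\text{if $w\in W$ and $\textstyle\sum_a\pi(a\mid x)w(x,a)=0$ for all $x$, then $w=0$.}
\end{equation}
Indeed, the hypothesis reads $c\mathbf 1+h-\alpha P_\pi h=0$. If $\alpha<1$, then $h=-c\mathbf 1/(1-\alpha)$. If $\alpha=1$, multiplication by $\nu_\pi$ gives $c=0$, and then $h$ is constant because $P_\pi$ is unichain. In both cases $w=0$.

For $d\in D$ and $f\in\mathbb R^Z$, policy evaluation gives a vector $w\in W$ that agrees with $f$ on the pairs of $d$. It is unique by \eqref{eq:rigid}. The \emph{advantage} is $Q_df=f-w$. The map $Q_d$ is a linear projection with kernel $W$, and it fixes every vector that vanishes on the pairs of $d$. The policy $d$ solves $f$ exactly when $Q_df\le0$.

For $w$ as in \eqref{eq:W}, the number $\rho_\pi\cdot w=c+(1-\alpha)\mu h$ does not depend on $\pi$. This gives the performance difference formula
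\begin{equation}\label{eq:pdf}
\rho_\pi\cdot f-\rho_d\cdot f=\rho_\pi\cdot Q_df .
\end{equation}
Put $g(\lambda)=\max_{d\in D}\xi_{\lambda,d}$. By \eqref{eq:pseudo} and \eqref{eq:pdf}, for all $\pi$ and $\lambda$,
\begin{equation}\label{eq:env}
\xi_\pi\le g(\lambda)+\beta(\eta_\pi-\lambda)^2,\quad\text{with equality for every solution of }\mathcal M_\lambda .
\end{equation}

Define $\kappa=\max_{d\in D}\|Q_d\|$. It depends only on $p$ and $\alpha$, and $\kappa\ge1$ because $Q_d$ is a nonzero projection. The algorithms do not need to know $\kappa$.

\begin{lemma}[Size of the condition number]\label{lem:kappa}
If $\alpha<1$, then $\kappa\le2/(1-\alpha)$. If each $d\in D$ has a state $x_d$ that it reaches from every state in expected time at most $\tau$, then $\kappa\le2+4\tau$ for all $\alpha\in(0,1]$.
\end{lemma}
\begin{proof}
Let $\|f\|\le1$, and represent $w=f-Q_df$ as in \eqref{eq:W}. For $\alpha<1$ we may take $c=0$ and let $h$ be the discounted value of $d$. Then $\|h\|\le1/(1-\alpha)$, so $\|Q_df\|\le1+(1+\alpha)/(1-\alpha)=2/(1-\alpha)$.

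For the second claim, shift $h$ so that $h(x_d)=0$, and adjust $c$ to keep $w$ unchanged. Then $c$ is the normalized value of $d$ at $x_d$, or its gain if $\alpha=1$, so $|c|\le1$. Moreover, $h(x)$ is the expected discounted sum of $f-c$ before $x_d$ is reached. Hence $\|h\|\le2\tau$ and $\|Q_df\|\le2+4\tau$.
\end{proof}

The \emph{gap vector} of $f$ is $s(f)=-Q_df\ge0$, where $d$ solves $f$. It does not depend on the choice of $d$. To see this, let $d'$ also solve $f$. The vector $Q_df-Q_{d'}f\in W$ is nonnegative on the pairs of $d$ and nonpositive on those of $d'$. A statewise mixture of $d$ and $d'$ gives it mean zero at each state, so it vanishes by \eqref{eq:rigid}.

It follows that $f+s(f)\in W$, and that a policy solves $f$ exactly when all its pairs have gap zero. Also $s(f+w)=s(f)$ for $w\in W$.

\begin{lemma}[Sensitivity of gaps]\label{lem:gap}
Let $f,f'\in\mathbb R^Z$ and $d\in D$. Write $s=s(f)$, $q=Q_df$, $E=\max_zq(z)\ge0$ and $\sigma=\max_xs(x,d(x))$.
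\begin{enumerate}
\item[(a)] $\|s(f)-s(f')\|\le\kappa\|f-f'\|$.
\item[(b)] $E\le\|q+s\|\le\kappa\sigma\le\kappa^2E$.
\item[(c)] Suppose $E>0$ and $H\ge\kappa^2$, and let $\hat q=\max\{q/E,-H\}$ entrywise. If $s(z)=0$, then $q(z)\ge-HE$. If $q(z)\ge-HE$, then $s(\hat q)(z)=s(z)/E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On the segment from $f$ to $f'$, the vectors solved by a given policy $d'$ form a closed subsegment, on which $s(\cdot)=-Q_{d'}(\cdot)$. Finitely many such subsegments cover the segment, and each $Q_{d'}$ has norm at most $\kappa$.

(b) The first inequality holds because $s\ge0$. Let $s^d$ equal $s$ on the pairs of $d$ and $0$ elsewhere. Since $f+s\in W$,
\[
q=-Q_ds=-(s-s^d)-Q_ds^d,\qquad\text{so}\qquad q+s=s^d-Q_ds^d .
\]
The vectors $s^d$ and $Q_ds^d$ have disjoint supports, which gives $\|q+s\|\le\kappa\sigma$. Next, $d$ solves $q^-=\min\{q,0\}$, so $s(q^-)$ vanishes on the pairs of $d$. As $s(q)=s$ and $\|q-q^-\|=E$, part (a) gives $\sigma\le\kappa E$.

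(c) The vector $w=(q+s)/E$ lies in $W$, and $\|w\|\le H$ by (b). Thus $w\ge q/E$ and $w\ge-H$, that is, $w\ge\hat q$. If $s(z)=0$, then $q(z)/E=w(z)\ge-H$ and $\hat q(z)=w(z)$. So any policy that solves $f$ also solves $\hat q$, and $s(\hat q)=w-\hat q$. This equals $s/E$ wherever $q\ge-HE$.
\end{proof}

\subsection{Algorithm framework}

The framework maintains a nonempty open interval $I=(\lambda^-,\lambda^+)$. A \emph{cut} at $\lambda\in I$ either halts the search or replaces $I$ by one of the two components of $I\setminus\{\lambda\}$. In this subsection the choice is arbitrary. To \emph{locate} a finite set $T$ means to cut at a median of $T\cap I$ until $T\cap I$ is empty. This takes $O(\log(|T|+1))$ cuts.

The framework also maintains ordered sets $B(x)\subseteq A(x)$ of \emph{live} actions. For $\omega\in(0,1]$, let $d_\omega$ choose the $\lceil\omega|B(x)|\rceil$-th live action at each state $x$. These are the \emph{reference policies}. There are at most $1+\sum_x(|B(x)|-1)\le m$ of them.

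\begin{lemma}[Progress from reference policies]\label{lem:ref}
If a set of live pairs containing a pair of every reference policy is deleted, then $\prod_x|B(x)|$ is multiplied by at most $1/e$.
\end{lemma}
\begin{proof}
Let $\delta_x$ be the deleted fraction of $B(x)$. The set of $\omega$ for which $d_\omega(x)$ is deleted has length $\delta_x$. These sets cover $(0,1]$, so $\sum_x\delta_x\ge1$ and $\prod_x(1-\delta_x)\le1/e$.
\end{proof}

Constant vectors lie in $W$. Therefore
\[
Q_df_\lambda=Q_d(r-\beta r^2)+2\beta\lambda\,Q_dr
\]
is affine in $\lambda$. The function $E_d(\lambda)=\max_z(Q_df_\lambda)(z)$ is nonnegative, convex and piecewise affine, with at most $m$ pieces.

\begin{algorithm}[ht]
\caption{Search for a policy that solves $\mathcal M_\lambda$ throughout $I$}\label{alg}
Set $B(x)=A(x)$ for all $x$, and set $H=m$. Repeat the following round.
\begin{enumerate}
\item Locate the breakpoints of the functions $E_d$ of all reference policies. These functions are now affine on $I$. Locate the crossing points of the distinct ones. Choose a reference policy $d^\circ$ whose function is smallest throughout $I$. Write $E=E_{d^\circ}$ and $q_\lambda=Q_{d^\circ}f_\lambda$. If $E\equiv0$ on $I$, return $d^\circ$.
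\item Locate the roots of the nonconstant functions $q_\lambda(z)+HE(\lambda)$, $z\in Z$. Call $z$ \emph{near} if $q_\lambda(z)\ge-HE(\lambda)$ on $I$.
\item Write $E(\lambda)=e_0+e_1\lambda$ and $q_\lambda(z)=q^0_z+q^1_z\lambda$ on $I$, and put $\chi_z=q^1_ze_0-q^0_ze_1$. Choose a near pair $z^\circ$ maximizing $|\chi_z|$. If $\chi_{z^\circ}\ne0$, locate the points of $I$ at which $Hq_\lambda(z^\circ)/E(\lambda)$ is an integer.
\item Solve $\mathcal M_{\lambda_0}$ at the midpoint $\lambda_0$ of $I$, and let $s_0=s(f_{\lambda_0})$. Let $\theta$ be the minimum of $\max_xs_0(x,d(x))$ over the reference policies $d$. Delete every live pair $z$ with $s_0(z)\ge\theta$.
\item If some $B(x)$ is empty, restore $B(x)=A(x)$ for all $x$ and replace $H$ by $H^2$.
\end{enumerate}
\end{algorithm}

The search is given in Algorithm~\ref{alg}. The live sets serve only to generate reference policies. Advantages and gaps always refer to the full MDP.

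\begin{lemma}[Elimination on a whole interval]\label{lem:elim}
A round makes $O(\log H)$ cuts. If $H\ge\kappa^2$, then Step~4 deletes no pair that has gap zero in $\mathcal M_\lambda$ for some $\lambda$ in the current interval $I$.
\end{lemma}
\begin{proof}
Steps~1 and~2 locate three sets of at most $m^2$ points each, and $m\le H$. If Step~1 does not return, then $E$ is affine, nonnegative and not identically zero on the open interval $I$, so it is positive there. For $\lambda,\lambda'\in I$,
\begin{equation}\label{eq:ratio}
\frac{q_\lambda(z)}{E(\lambda)}-\frac{q_{\lambda'}(z)}{E(\lambda')}
=\chi_z\,\frac{\lambda-\lambda'}{E(\lambda)E(\lambda')} .
\end{equation}
Near pairs exist, since the pairs of $d^\circ$ are near. If $\chi_{z^\circ}\ne0$, the ratio $q_\lambda(z^\circ)/E(\lambda)$ is strictly monotone with values in $[-H,1]$. Step~3 is therefore a binary search over the integers in $[-H^2,H]$. It takes $O(\log H)$ cuts, and the points need not be listed.

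After Step~3, any two values of this ratio on $I$ differ by less than $1/H$. The last factor in \eqref{eq:ratio} is the same for all pairs, so the same holds for every near pair. For the other pairs, $\hat q_\lambda=\max\{q_\lambda/E(\lambda),-H\}$ equals $-H$ throughout $I$. Hence
\[
\|\hat q_\lambda-\hat q_{\lambda_0}\|<1/H\qquad(\lambda\in I).
\]

Now let $H\ge\kappa^2$, and suppose $s(f_\lambda)(z)=0$ for some $\lambda\in I$. By Lemma~\ref{lem:gap}(c), $z$ is near and $s(\hat q_\lambda)(z)=0$. Parts (c) and (a) of that lemma give
\[
\frac{s_0(z)}{E(\lambda_0)}=s(\hat q_{\lambda_0})(z)\le\kappa\|\hat q_{\lambda_0}-\hat q_\lambda\|<\frac{\kappa}{H}\le\frac1\kappa .
\]
By part (b), every reference policy $d$ satisfies
\[
\max_xs_0(x,d(x))\ge E_d(\lambda_0)/\kappa\ge E(\lambda_0)/\kappa .
\]
Thus $s_0(z)<\theta$, and $z$ is not deleted.
\end{proof}

\begin{theorem}[Complexity of the framework]\label{thm:search}
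Whatever the outcomes of the cuts, Algorithm~\ref{alg} makes $O(\log|D|\log(m\kappa))$ cuts and inner solves. Unless a cut halts it, it returns a policy that solves $\mathcal M_\lambda$ for all $\lambda$ in the closure of the final interval.
\end{theorem}
\begin{proof}
A returned policy has $Q_{d^\circ}f_\lambda\le0$ on $I$, and on its closure by continuity.

Call the rounds with one value of $H$ a phase. By the definition of $\theta$, Step~4 deletes a pair of every reference policy. The product $\prod_x|B(x)|$ equals $|D|$ at the start of a phase and is at least $1$ at the start of each round. By Lemma~\ref{lem:ref}, a phase has at most $1+\ln|D|$ rounds.

Consider a phase with $H\ge\kappa^2$. The intervals are nested, so by Lemma~\ref{lem:elim} all pairs of a solution of $\mathcal M_\lambda$ are live as long as $\lambda\in I$. No live set becomes empty, and this phase is the last. Thus $H$ runs through $m,m^2,m^4,\dots$ and never exceeds $\max\{m,\kappa^4\}$. The sum of $\log H$ over the phases is $O(\log(m\kappa))$. Each round has $O(\log H)$ cuts and at most one inner solve, which proves the bound.
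\end{proof}

\subsection{Exact local optimization}

We now choose the cuts so that the search ends at a local maximizer of $g$.

\begin{lemma}[Certificates of optimality]\label{lem:cert}
\leavevmode
\begin{enumerate}
\item[(a)] If $d$ solves $\mathcal M_{\eta_d}$, then $d$ is $1$-optimal.
\item[(b)] If $\lambda$ is a local maximizer of $g$, then every solution $d$ of $\mathcal M_\lambda$ has $\eta_d=\lambda$ and $\xi_d=g(\lambda)$, and is a local optimum.
\item[(c)] If $d$ is $\gamma$-optimal with $\gamma<1$, then $\eta_d$ is a local maximizer of $g$, $g(\eta_d)=\xi_d$, and $d$ is a local optimum.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:env} at $\lambda=\eta_d$, where $g(\lambda)=\xi_d$.

(b) The parabola $\lambda'\mapsto\xi_{\lambda',d}$ lies below $g$ and touches it at $\lambda$. So its vertex is at $\lambda$, which gives $\eta_d=\lambda$ and $\xi_d=g(\lambda)$. For $\pi$ near $d$, the mean $\eta_\pi$ is near $\lambda$, and \eqref{eq:env} gives $\xi_\pi\le g(\eta_\pi)\le\xi_d$.

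(c) Let $d'\in D$ and $y=\eta_{d'}-\eta_d$. Then $\xi_{\eta_d+t,d'}-\xi_d\le\beta[\gamma y^2-(y-t)^2]$. This is nonpositive if $y=0$ or $|t|\le(1-\sqrt\gamma)|y|$. Since $D$ is finite, $g\le\xi_d$ near $\eta_d$. Also $g(\eta_d)\ge\xi_d$ by \eqref{eq:env}. Local optimality follows as in (b).
\end{proof}

Both algorithms keep an \emph{incumbent} policy, with mean $\bar\eta$ and objective value $\bar\xi$. To \emph{offer} a policy is to make it the incumbent if its objective value is strictly larger than $\bar\xi$. To \emph{probe} $\lambda$ is to solve $\mathcal M_\lambda$ and offer the solution. After that, $\bar\xi\ge g(\lambda)$ by \eqref{eq:env}. The algorithms share the following outline.
\begin{enumerate}
\item[(i)] Take a given $d_0\in D$ as the incumbent. Set $I=(\min r-1,\max r+1)$ and probe both endpoints.
\item[(ii)] Run Algorithm~\ref{alg}, beginning each cut with a probe of the cut point. If a policy $d^\circ$ is returned, offer it.
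\item[(iii)] Output a solution of $\mathcal M_{\bar\eta}$.
\end{enumerate}
In particular, both endpoints of $I$ have always been probed.

\begin{lemma}[Confinement of improvements]\label{lem:conf}
If $d$ solves $\mathcal M_\lambda$ for some $\lambda\in I$ and $\xi_d>\bar\xi$, then $\eta_d\in I$.
\end{lemma}
\begin{proof}
Let $d^-$ be the solution found at $\lambda^-$. Adding the inequalities $\xi_{\lambda,d}\ge\xi_{\lambda,d^-}$ and $\xi_{\lambda^-,d^-}\ge\xi_{\lambda^-,d}$ gives $(\lambda-\lambda^-)(\eta_d-\eta_{d^-})\ge0$. If $\eta_d\le\lambda^-$, then $\eta_{d^-}\le\eta_d\le\lambda^-$. Applying \eqref{eq:env} at $\lambda^-$ now gives $\xi_d\le\xi_{d^-}\le\bar\xi$, a contradiction. The case $\eta_d\ge\lambda^+$ is symmetric.
\end{proof}

The \emph{local rule} performs a cut at $\lambda$ as follows. Probe $\lambda$. If now $\bar\eta=\lambda$, find a solution of $\mathcal M_\lambda$ with the largest mean and one with the smallest mean, and offer both. This takes two inner solves, with rewards $r$ and $-r$, on the pairs of gap zero. If still $\bar\eta=\lambda$, halt the search. In all other cases keep the component that contains $\bar\eta$.

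\begin{theorem}[Exact local optimization]\label{thm:local}
With the local rule, the algorithm makes $O(\log|D|\log(m\kappa))$ inner solves. Its output $d$ is a local optimum, satisfies the Bellman local-optimality equation, and has $\xi_d\ge\xi_{d_0}$. For $\alpha<1$ the number of inner solves is
\[
O\Big(\log|D|\cdot\log\frac{m}{1-\alpha}\Big),
\]
uniformly in $r$, $p$, $\mu$, $\beta$ and $d_0$.
\end{theorem}
\begin{proof}
A cut uses at most three inner solves, so the counts follow from Theorem~\ref{thm:search} and Lemma~\ref{lem:kappa}. Initially $\bar\eta\in I$. Offers preserve this by Lemma~\ref{lem:conf}, and so does the choice of component. We claim that, after (ii), $g\le\bar\xi$ in a neighborhood of $\bar\eta$.

If the search returns $d^\circ$, then $g(\lambda)=\xi_{\lambda,d^\circ}\le\xi_{d^\circ}\le\bar\xi$ for all $\lambda\in I$, and the claim holds.

Suppose instead that a cut halts at $\lambda=\bar\eta$. Then $\bar\xi\le g(\lambda)$ by \eqref{eq:env}. A solution of $\mathcal M_\lambda$ whose mean differs from $\lambda$ has objective value above $g(\lambda)$. The two extreme solutions were offered, so both have mean $\lambda$, and hence all solutions do. A policy that does not solve $\mathcal M_\lambda$ has a positive advantage at some pair, and this persists for nearby pseudo means. So for $\lambda'$ near $\lambda$, every solution of $\mathcal M_{\lambda'}$ also solves $\mathcal M_\lambda$. Therefore $g(\lambda')=g(\lambda)-\beta(\lambda'-\lambda)^2\le\bar\xi$, and the claim holds again.

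Since $g(\bar\eta)\ge\bar\xi$, the point $\bar\eta$ is a local maximizer of $g$ with value $\bar\xi\ge\xi_{d_0}$. Lemma~\ref{lem:cert}(b) gives all assertions about the output.
\end{proof}

\begin{corollary}[Strong polynomiality]\label{cor:strong}
For $\alpha<1$, the algorithm of Theorem~\ref{thm:local} can be implemented with $O(m^4\log|D|\log^2\frac{m}{1-\alpha})$ arithmetic operations and comparisons. For fixed $\alpha$ it has a strongly polynomial implementation.
\end{corollary}
\begin{proof}
Apart from inner solves and cuts, a round evaluates at most $m$ policies, sorts $O(m^2)$ numbers and runs one binary search. This takes $O(m^4+\log H)$ operations. Each cut adds $O(1)$ policy evaluations. The method of \citet{Ye05} solves a discounted MDP exactly in $O(m^4\log\frac{m}{1-\alpha})$ operations; see also \citet[Table~1]{GST26}. This gives the first claim.

For the second claim, use Howard's policy iteration as the solver. For fixed $\alpha$ it ends after $O(m)$ iterations \citep{Sch16}. It remains to bound the sizes of the numbers when the data are rational. Each cut point is the root of an affine function formed from the advantages of at most two policies and integers of magnitude at most $H^2$. Its size is therefore polynomial in the input size and does not accumulate from cut to cut. The same holds for midpoints of two such points, for means of policies, and for policy evaluations at all these pseudo means.
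\end{proof}

\subsection{Lowering the constant in the global error bound}

Fix $\gamma\in(0,1)$ and let $k=\lceil\gamma^{-1/2}\rceil$. The second rule examines the interval on both sides of a cut before discarding either. The \emph{right sweep} from $\lambda\in I$ starts with $t_1=\lambda^+-\lambda$. Its $i$-th step probes $\lambda+t_i$, obtains a policy $d_i$, and sets $y_i=\eta_{d_i}-\lambda$. The sweep stops if
\begin{equation}\label{eq:stop}
g(\lambda+t_i)+\beta t_i^2\le\bar\xi .
\end{equation}
Otherwise it continues with
\[
t_{i+1}=\min\Big\{y_i,\ \frac{k}{k+1}\,t_i\Big\}.
\]
The left sweep is the mirror image. The \emph{sweep rule} performs a cut at $\lambda$ by probing $\lambda$, running both sweeps, and keeping a component whose closure contains $\bar\eta$.

Let $\rho_{\min}$ be the least positive entry of the vectors $\rho_d$, $d\in D$. Like $\kappa$, it is used only in the analysis.

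\begin{lemma}[Length and coverage of a sweep]\label{lem:sweep}
A sweep has $O(km\log(2/\rho_{\min}))$ steps, and all its $t_i$ are positive. After both sweeps, every $d'\in D$ with $\eta_{d'}\in[\lambda^-,\lambda^+]$ satisfies
\[
\xi_{d'}\le\bar\xi+\gamma\beta(\eta_{d'}-\lambda)^2 .
\]
\end{lemma}
\begin{proof}
By symmetry it is enough to treat the right sweep. Let $s=s(f_\lambda)$ and define $b_i\ge0$ by
\[
\beta b_i=g(\lambda)-\xi_{\lambda,d_i}=\rho_{d_i}\cdot s,
\]
where the second equality is \eqref{eq:pdf}. By \eqref{eq:pseudo},
\begin{equation}\label{eq:line}
\xi_{\lambda+t,d_i}=g(\lambda)+\beta(2ty_i-b_i-t^2).
\end{equation}
Suppose the sweep continues past step $i$. Then $g(\lambda+t_i)+\beta t_i^2$ exceeds $\bar\xi$, and hence it exceeds both $\xi_{d_i}=g(\lambda+t_i)+\beta(y_i-t_i)^2$ and $g(\lambda)$. With \eqref{eq:line}, this gives
\begin{equation}\label{eq:cont}
0<y_i<2t_i,\qquad b_i<2t_iy_i<4t_i^2 .
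\end{equation}
In particular, $t_{i+1}>0$.

Let $J=3k+1$, and suppose the sweep continues past step $j=i+J$. Since $(1+1/k)^k\ge2$, we have $t_j\le t_{i+1}/8\le y_i/8$. The policy $d_j$ is optimal at $\lambda+t_j$, so \eqref{eq:line} and \eqref{eq:cont} yield
\[
b_i\ge b_j+2t_j(y_i-y_j)>2t_j(8t_j-2t_j)=12t_j^2>2b_j .
\]
Thus the terms of $b_1,b_{1+J},b_{1+2J},\dots$, except possibly the last two, are positive and decrease by more than half each time.

If $b_i>0$, let $z$ be a pair of largest gap in the support of $\rho_{d_i}$. Then $\beta b_i\in[\rho_{\min}s(z),s(z)]$. There are at most $m$ such intervals, and each contains at most $\log_2(2/\rho_{\min})$ terms of a halving sequence. This proves that the sweep stops within the stated number of steps.

For the coverage, let $y=\eta_{d'}-\lambda\in[0,t_1]$. At every step, \eqref{eq:env} gives
\begin{equation}\label{eq:cover}
\xi_{d'}\le g(\lambda+t_i)+\beta(y-t_i)^2=\xi_{d_i}+\beta\big[(y-t_i)^2-(y_i-t_i)^2\big].
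\end{equation}
If $y\le t_i$ at the last step, then $(y-t_i)^2\le t_i^2$, and \eqref{eq:stop} gives $\xi_{d'}\le\bar\xi$. Otherwise $t_{i+1}<y\le t_i$ for some $i$. If $t_{i+1}=y_i$, the bracket in \eqref{eq:cover} is nonpositive. If $t_{i+1}=kt_i/(k+1)$, then $0\le t_i-y\le y/k$, and the bracket is at most $\gamma y^2$. Since $\xi_{d_i}\le\bar\xi$, the claim follows.
\end{proof}

\begin{theorem}[Exact $\gamma$-optimization]\label{thm:gamma}
Let $\gamma\in(0,1)$. With the sweep rule, the algorithm makes
\[
O\Big(\frac{m}{\sqrt\gamma}\,\log\frac{2}{\rho_{\min}}\cdot\log|D|\log(m\kappa)\Big)
\]
inner solves, uniformly in $r$, $\beta$ and $d_0$. Its output $d$ is $\gamma$-optimal. It is also a local optimum, satisfies the Bellman local-optimality equation, and has $\xi_d\ge\xi_{d_0}$.
\end{theorem}
\begin{proof}
The count follows from Theorem~\ref{thm:search} and Lemma~\ref{lem:sweep}. Write $\bar I$ for the closure of $I$. We show that, between cuts, $\bar\eta\in\bar I$ and
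\begin{equation}\label{eq:inv}
\xi_{d'}\le\bar\xi+\gamma\beta\operatorname{dist}(\eta_{d'},\bar I)^2\qquad\text{for all $d'\in D$ with }\eta_{d'}\notin\bar I .
\end{equation}
Both statements hold initially, because all means lie in $I$.

The first probe of a sweep repeats an earlier probe of an endpoint, so it does not change the incumbent. All other probes lie in $I$. Lemma~\ref{lem:conf} and the choice of component therefore preserve $\bar\eta\in\bar I$. A policy already covered by \eqref{eq:inv} stays covered, since $\bar\xi$ and the distance can only increase. If a cut at $\lambda$ newly excludes $\eta_{d'}$, its distance to the new interval is $|\eta_{d'}-\lambda|$, and Lemma~\ref{lem:sweep} gives \eqref{eq:inv}.

The sweep rule never halts the search, so some $d^\circ$ is returned and offered. This also preserves both statements, by Lemma~\ref{lem:conf}. If $\eta_{d'}\in\bar I$, then $\xi_{d'}\le g(\eta_{d'})\le\xi_{d^\circ}\le\bar\xi$. Otherwise \eqref{eq:inv} applies, and $\operatorname{dist}(\eta_{d'},\bar I)\le|\eta_{d'}-\bar\eta|$. So the incumbent is $\gamma$-optimal. By Lemma~\ref{lem:cert}(c) and (b), the output has the same mean and objective value as the incumbent, and it has the remaining properties.
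\end{proof}

\begin{remark}[Dependence on the initial distribution]
If $\alpha<1$ and $\mu$ has full support, then $\rho_{\min}\ge(1-\alpha)\min_x\mu(x)$. For uniform $\mu$, Theorem~\ref{thm:gamma} thus needs $O(\gamma^{-1/2}m\log|D|\log^2\frac{m}{1-\alpha})$ solves, whatever the transition probabilities. If only the additive error $\gamma\beta R^2$ is wanted, $\rho_{\min}$ can be avoided by the grid method of \citet{Vav92}. Probe $k+1$ equally spaced points of $[\min r,\max r]$ and let $d_0$ be the best policy found. By \eqref{eq:env}, its error is at most $\beta(R/2k)^2$. Theorem~\ref{thm:local} then turns $d_0$ into an exact local optimum with no larger error.
\end{remark}

\section{Two examples}

\subsection{The Bellman local-optimality equation under ties}

Take one state, two actions with rewards $0$ and $1$, and $\beta=1$. At $\lambda=0$ both actions have pseudo reward $0$. The policy $d$ with reward $0$ therefore solves $\mathcal M_{\eta_d}$, and the iteration of \citet{MMX22} can stop there. However, using the other action with probability $\delta$ gives
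\[
\xi=\delta-\delta(1-\delta)=\delta^2 .
\]
So $d$ is $1$-optimal and is also the unique worst policy. The local convergence theorem of \citet{MMX22} thus needs a proviso about ties, and the condition $\gamma<1$ in Lemma~\ref{lem:cert}(c) is sharp. \citet{XM25} make the related observation that a fixed point at a breakpoint need not be a local optimum of the outer function. Theorems~\ref{thm:local} and~\ref{thm:gamma} need no assumption about ties.

\subsection{Methods that see only inner solutions}

Call a deterministic method \emph{solver-only} if it learns about $p$ only by choosing pseudo means $\lambda$ and receiving a solution $d$ of $\mathcal M_\lambda$ together with $P_d$, and if it outputs one of the policies it received. This covers the framework of \citet{MMX22} with exact inner solves, the interval removal method of \citet{XM25}, and bisection on the pseudo mean.

\begin{theorem}[Lower bound for solver-only methods]\label{thm:lower}
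For every $N\ge1$ and every solver-only method, there is an MDP with $n=4$, $m=4N+6$, $\alpha=1/2$ and $\beta=1$ on which the first $N$ inner solves return no local optimum.
\end{theorem}
\begin{proof}
The process starts at a state $x_0$ with reward $0$. The other three states are absorbing, have one action each, and pay $-1$, $0$ and $1$. If an action at $x_0$ reaches the states paying $\pm1$ with probabilities $p_\pm$, then
\[
\eta=\tfrac12(p_+-p_-),\qquad \xi=\eta+\eta^2-\tfrac12(p_++p_-).
\]
For any $a\in[0,\frac15]$ and $K\in[0,\frac14]$ we have $a\le a+a^2+\frac14-K\le\frac12$. Hence some action has $\eta=a$ and $\xi=K-\frac14$. Denote it by $(a,K)$.

Let $L=2N+1$ and $[a_1,b_1]=[0,\frac15]$. For $i<L$, let $[a_{i+1},b_{i+1}]$ be either the second or the fourth fifth of $[a_i,b_i]$. Let $a_{L+1}=b_{L+1}$ be the midpoint of $[a_L,b_L]$. Put $K_1=0$ and $K_{i+1}=K_i+\frac25\,25^{-i}$. The actions of \emph{level} $i$ are $(a_i,K_i)$ and $(b_i,K_i)$. This gives $2L+1$ actions at $x_0$, so $m=4N+6$.

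With $\Delta=a_{i+1}-a_i$, the parabolas \eqref{eq:pseudo} of $(a_i,K_i)$ and $(a_{i+1},K_{i+1})$ cross at
\[
c_i=a_i-\frac{K_{i+1}-K_i}{2\Delta}+\frac\Delta2 .
\]
The number $5^i\Delta$ is $\frac15$, $\frac35$ or $\frac12$, and $5^i(a_i-c_i)$ is then $\frac9{10}$, $\frac1{30}$ or $\frac3{20}$. So $c_i<a_i$, and $c_i>a_i-5^{-i}\ge a_{i-1}$ for $i\ge2$. The mirror statements hold for the $b_i$. When the actions are ordered by their means, consecutive crossing points thus increase. Differences of the parabolas are affine, so the parabolas appear on the graph of $g$ in this order. We obtain two facts.

First, if $\lambda\notin[a_i,b_i]$, then every solution of $\mathcal M_\lambda$ has level at most $i+1$. Second, a policy $d$ of level at most $L$ has $g(\eta_d)>\xi_d$. In this MDP, mixing actions mixes occupation vectors linearly. Any nontrivial mixture $\pi$ of such a $d$ with a solution of $\mathcal M_{\eta_d}$ therefore has $\xi_\pi\ge\xi_{\eta_d,\pi}>\xi_d$. So $d$ is not a local optimum.

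We choose the intervals in response to the method. Initially only level $1$ is fixed. Suppose that levels up to $i$ are fixed and the method asks for $\lambda$. Choose $[a_{i+1},b_{i+1}]$ to avoid $\lambda$, and fix level $i+2$ arbitrarily. By the first fact, all solutions of $\mathcal M_\lambda$ are among the actions fixed so far, whatever is chosen later. Answer with one of them, breaking ties in a fixed order. After $N$ questions, only policies of level at most $2N+1=L$ have been returned.
\end{proof}

On these instances Theorem~\ref{thm:local} uses $O(\log^2N)$ inner solves. The difference comes from the advantages of the reference policies, which carry information about actions that the solver has not returned.

\section{Summary and outlook}

An exact local optimum of the steady-state mean-variance criterion can be computed with a number of standard MDP solves that is nearly linear in the number of states. For a fixed discount factor, this gives a strongly polynomial algorithm. With a different rule for the cuts, the same search replaces the constant $1$ in the global error bound by any $\gamma>0$. Both results allow ties and cover discounted and unichain average MDPs.

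We have not obtained a polynomial algorithm for the exact global optimum, which is the case $\gamma=0$. We also do not know whether the factor $\log\kappa$ can be removed while keeping the number of solves nearly linear, or whether Theorem~\ref{thm:gamma} holds without the factor $\log(2/\rho_{\min})$.

\end{document}
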